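# On the Complexity of Hiding Participation in Best-Arm Identification with Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private Best Arm Identification (BAI) strategy publishes the arms it pulled and must hide the rewards of any one user. We ask what it costs to hide that the user *took part at all*. For unordered datasets, the two requirements are usually treated as interchangeable. In a bandit, removing a user can move every later user to another arm. First, we prove a lower bound with a new problem-dependent term. If arm $a$ needs $n_a$ samples under the usual $\epsilon$-global Differential Privacy (DP), hiding participation costs $\sum_a n_a+Kh/\epsilon$ samples. Here $K$ is the number of arms and $h$ is the *h-index* of the numbers $\epsilon n_a$. Second, we design a sliding-window elimination algorithm that attains this bound. On Bernoulli instances with means in $[1/4,3/4]$, the bounds agree up to a logarithmic factor, and up to a universal constant once the risk is moderately small. In the worst case, hiding participation multiplies the sample complexity by $\tilde\Theta(\sqrt K)$, even at constant $\epsilon$.

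## 1 Introduction

In BAI with fixed confidence, a strategy samples $K$ unknown reward distributions and must name the one with the largest mean, with error probability at most $\delta$. Azize, Jourdan, Al Marjani and Basu (2023) study this problem under *$\epsilon$-global DP*. Each user is a row in a table of potential rewards. The published arm sequence and recommendation must have nearly the same law when one row is *replaced*.

They describe DP informally as protection against the inclusion or exclusion of an individual. In their table, exclusion means *deleting* a row, which has a very different effect.

**Example 1 (A patient stays home).** A physician treats patients in order of arrival, alternates between two doses, and publishes the dose sequence. If the first patient is replaced by someone else, one observed reaction changes. If she stays home, every other patient receives the other dose, and every observed reaction may change.

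This leads to two questions:

1. *How many samples does BAI require if the published output must hide each user's participation?*
2. *Which strategy achieves this number?*

**Our contributions.**

1. *Hardness as lower bounds.* The known characteristic times no longer describe the sample complexity. An additional term $Kh/\epsilon$ is necessary (Theorem 1). We also show that a strategy must make long runs of a single arm (Corollary 1).

2. *Algorithm design.* Sliding-Window Elimination (SWE) hides participation under pure DP (Theorem 2). It attains the lower bound without knowing the gaps or $h$ (Theorem 3). The worst-case price relative to global DP is $\tilde\Theta(\sqrt K)$ (Corollary 2).

3. *Technical tools.* We prove a transportation lemma whose cost does not depend on how many arms are changed (Lemma 1). We also introduce weights with separate, adjustable sensitivities to a shift of the queue and to a changed reward (Lemma 4).

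### 1.1 Related works

**Private BAI.** Azize et al. (2023) prove a lower bound of order $\max\{T^\star_{\rm KL},T^\star_{\rm TV}/\epsilon\}\log(1/\delta)$ and propose the Top Two algorithm AdaP-TT. Jourdan and Azize (2025) refine this bound and match it within a factor 8 as $\delta\to0$. DP-SE (Sajed and Sheffet, 2019) gives a finite-$\delta$ guarantee. Luu (2026) studies the weaker requirement in which a user's own arm is not published. All these works replace one user.

**Insertions in ordered data.** Casacuberta et al. (2022) distinguish neighbouring relations for ordered and unordered datasets. The closest work is that of Andersson et al. (2026), who introduce edit-neighbouring streams, in which an insertion shifts later entries. For continual counting, they show that standard mechanisms degrade but that the usual error can be recovered. We study a relation of this kind under bandit feedback, where the loss turns out to be unavoidable. To our knowledge, it has not been studied for BAI.

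**Techniques.** Our lower bound combines packing (Hardt and Talwar, 2010), stochastic group privacy (Karwa and Vadhan, 2018), and averaging over relabellings of the arms (Chen and Li, 2015). SWE builds on DP-SE and the exponential mechanism (McSherry and Talwar, 2007). Its discounting over radii resembles smooth sensitivity (Nissim et al., 2007). Its handling of unsuccessful phases is a variant of the sparse vector technique (see Dwork and Roth, 2014; Cohen et al., 2023). Interleaving copies to control an expected stopping time comes from Chen and Li (2015).

## 2 Participation privacy and best arm identification

**Background: BAI with fixed confidence.** An instance $\nu=(\nu_a)_{a\in[K]}$ consists of $K\ge2$ distributions on $[0,1]$, with means $\mu_a$ and a unique best arm $a^\star$. Write $\mu^\star=\mu_{a^\star}$, $\Delta_a=\mu^\star-\mu_a$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta_a$. A strategy makes $\tau$ pulls, $N_a$ of them on arm $a$, and recommends $\hat a$. It is *$\delta$-correct* on a class if $\mathbb P_\nu(\tau<\infty,\hat a=a^\star)\ge1-\delta$ throughout that class. We assume $\delta\le1/100$.

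**Background: global DP.** User $t$ is a row $x_t\in[0,1]^K$ of an infinite table $x$. Pulling $a_t$ reveals $r_t=x_{t,a_t}$. An *output* is a sequence $o=(a_1,\dots,a_T,\hat a)$. Its probability $\pi(o\mid x)$ depends only on $r=(x_{t,a_t})_{t\le T}$, so we also write $\pi(o\mid r)$. On an instance $\nu$,
$$\mathbb P_\nu(o)=\mathbb E[\pi(o\mid r)],\qquad r_t\sim\nu_{a_t}\text{ independently}.\tag{1}$$
A strategy is $\epsilon$-global DP if replacing one row changes each $\pi(o\mid x)$ by a factor of at most $e^\epsilon$.

**BAI with participation DP.** Let $x^{-j}$ be the table $x$ with row $j$ deleted and all later rows moved up.

**Definition 1.** A strategy is *$\epsilon$-participation DP* if, for all $x$, $j$ and $o$,
$$e^{-\epsilon}\pi(o\mid x^{-j})\le\pi(o\mid x)\le e^{\epsilon}\pi(o\mid x^{-j}).$$

**Remark 1.** Two tables that differ only in row $j$ coincide once that row is deleted. Hence $\epsilon$-participation DP implies $2\epsilon$-global DP. As in Azize et al. (2023), users are served in the order of the table, and the strategy cannot shuffle them.

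## 3 Lower bound on sample complexity under participation DP

A *run* of an output is a maximal interval of consecutive pulls of one arm.

**Lemma 1 (Transportation lemma under participation DP).** Let $\pi$ be $\epsilon$-participation DP, $d\ge0$ an integer, and $o$ an output. Let $\nu,\lambda$ be $K$-tuples of distributions on $[0,1]$ that agree on every arm having a run longer than $d$ in $o$. Then
$$\mathbb P_\nu(o)\le e^{\epsilon d}\,\mathbb P_\lambda(o).$$

*Proof sketch.* Deleting the first user pushes one reward out of each run and brings in a previously unobserved table entry. After $d$ such steps, all short runs have been overwritten. See Appendix B.1.

**Corollary 1 (Long runs are necessary).** Let $\pi$ be $\epsilon$-participation DP and $\delta$-correct on Bernoulli instances. Put $d=\lfloor\epsilon^{-1}\log(1/(4\delta))\rfloor$. On every Bernoulli instance, the output has a run longer than $d$ with probability at least $1/2$. In particular:

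1. If $\pi$ never gives an arm conditional probability above $p<1$, then $\mathbb E_\nu[\tau]\ge p^{-d}/2$.
2. AdaP-TT with its parameter $\beta=1/2$ is not $\epsilon$-participation DP for any $\epsilon\le\frac17\log(1/(4\delta))$, whatever global budget it is run with.

Thus, randomising the arm of every patient takes time exponential in $1/\epsilon$. For general strategies, the relevant quantities are the following.

**Definition 2 (h-index of an instance).** For $a\neq a^\star$, let
$$n_a=\frac{\log(1/\delta)}{\Delta_a\min\{\Delta_a,\epsilon\}}.$$
Let $h$ be the largest integer $m$ such that at least $m$ suboptimal arms satisfy $\epsilon n_a\ge m$. Define
$$H_{\epsilon,\delta}(\nu)=\sum_{a\ne a^\star}n_a,\qquad \mathcal C_{\epsilon,\delta}(\nu)=H_{\epsilon,\delta}(\nu)+\frac{Kh}{\epsilon}.$$

Since $\epsilon n_a\ge\log(1/\delta)$, we have $1\le h\le K-1$. For Bernoulli means in $[1/4,3/4]$, the sum $H_{\epsilon,\delta}$ has the order of the known global-DP lower bounds. For a map $\sigma:[K]\to[K]$, write $\nu\circ\sigma=(\nu_{\sigma(a)})_a$.

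**Theorem 1 (Sample complexity lower bound).** Let $\pi$ be $\epsilon$-participation DP and $\delta$-correct on Bernoulli instances. Let $\nu$ be Bernoulli with means in $[1/4,3/4]$, and let $\sigma$ be a uniform permutation. Then
$$\mathbb E_\sigma\mathbb E_{\nu\circ\sigma}[\tau]\ge\frac{\mathcal C_{\epsilon,\delta}(\nu)}{6000}.$$
If $h\ge43$, then also $\tau\ge Kh/(1280\epsilon)$ with probability at least $1/4$.

*Proof sketch.* Each of the $h$ hardest arms needs $\Omega(h/\epsilon)$ pulls. If most arms receive fewer, the output reveals a shortlist containing the hard arms. This carries $\Omega(h)$ nats about $\sigma$. By Lemma 1, runs of length at most $d$ supply only $\epsilon d$ nats in total. See Appendices B.3 and B.4.

**Comments on the lower bound.** The number of hard arms determines how long the *easy* arms must be sampled. The new term is at most $K^2/\epsilon$, so an analysis with $K$ fixed and $\delta\to0$ cannot detect it.

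## 4 Algorithm design: Sliding-Window Elimination (SWE)

Under global DP, doubling and forgetting confine a user's influence to one block of rewards. A deletion instead shifts every later block. SWE pads its blocks and averages over how far a window may slide inside them.

**Parameters.** Set $\eta=\epsilon/20$. For phases $k\ge4$, let
$$L_k=\log\frac{10Kk^2}{\delta},\qquad \ell_k=2^k\Big\lceil \frac{L_k}{\eta}\Big\rceil,\qquad \gamma_k=\max\big\{2^{-k},\sqrt{6\eta2^{-k}}\big\},$$
and let $w_k=\gamma_k\ell_k$ and $\alpha_k=L_k/w_k$. These choices give
$$L_k\ge5,\quad w_k^2\ge6\ell_kL_k,\quad\alpha_k\le\eta,\quad 2\ell_k\le\ell_{k+1}\le4\ell_k,\quad\gamma_{k+10}\le\gamma_k/32.\tag{2}$$
We drop the index $k$ within a phase.

**Windows.** Each active arm $a$ yields a block of consecutive rewards $y_{a,1},\dots,y_{a,3\ell}$. For integers $|u|\le\ell$ and $0\le R\le\ell$, set
$$s_a(u)=\sum_{i=\ell+u+1}^{2\ell+u}y_{a,i},\qquad s_a^+(R)=\max_{|u|\le R}s_a(u),\qquad s_a^-(R)=\min_{|u|\le R}s_a(u).$$
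Let $A$ be the active set. For a level $z$ and a set $D\subseteq A$, define the nonnegative losses
$$g^z_R=\alpha\max\Big\{\max_{a\in A}s_a^+(R)-z,\ z-\max_{a\in A}s_a^-(R)\Big\},\qquad f^{z,D}_R=\alpha\sum_{a\in D}\big(s_a^+(R)-z+7w\big)_+ .$$
Set both to zero for $R<0$. For $\kappa>0$, the *weight* of a loss $g$ is
$$\Phi_\kappa[g]=(1-e^{-\kappa})\sum_{R=-\infty}^{\ell}e^{-\kappa(\ell-R)}e^{-g_R}.$$
This is the expectation of $e^{-g_R}$ over a random radius $R$, which is negative with probability at most $e^{-\kappa\ell}$.

> **Algorithm 1: Eliminate$(\epsilon,\delta)$.** Start with $A=[K]$. For $k=4,5,\dots$:
>
> 1. Pull each arm of $A$, in increasing order, $3\ell_k$ times in a row.
> 2. Draw $z_k$ among the multiples of $w_k$ in $[0,\ell_k]$, with probability proportional to $\Phi_{\eta2^{-k/2}}[g^z]$.
> 3. If all earlier phases *passed* in step 4, set $\eta_k=\eta$ and $Y_k=1+\sum_{4\le i<k}Z_i$. Otherwise set $\eta_k=\eta2^{-(k-k_0)/2}$ and $Y_k=1$, where $k_0$ is the first phase that did not pass.
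> 4. For $D\subseteq A$, set
> $$W_k(D)=e^{\eta_k\ell_k/2}\,(7/8)^{|D|}(1/8)^{|A\setminus D|}\,\Phi_{\eta_k}[f^{z_k,D}],\qquad Z_k=\sum_DW_k(D).$$
> With probability $W_k(D)/(Y_k+Z_k)$, remove $D$ from $A$. With the remaining probability, *pass*. Removing $D=\emptyset$ does not count as passing.
> 5. If $|A|\le1$, stop and recommend its element, or arm 1 if it is empty.

Given $R$, the weights in step 4 factor over the arms, so subsets need not be enumerated. With high probability, the algorithm passes until $\eta\ell_k$ reaches the number of unresolved arms. This is how it finds the h-index.

**Interleaving.** SWE runs the copies Eliminate$(2^{-i}\epsilon,2^{-i}\delta)$, $i\ge1$, on disjoint users. Let $c_i$ be the number of pulls that copy $i$ will have made after its next phase. SWE repeatedly executes one phase of the copy minimising $2^ic_i$, breaking ties by index. It returns the first recommendation made.

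**Theorem 2 (Privacy analysis).** For rewards in $[0,1]$, SWE is $\epsilon$-participation DP.

*Proof sketch.* Shifting any number of blocks amounts to changing $R$ by one. The initial passing probabilities telescope, and the later budgets are summable. See Appendix C.

**Theorem 3 (Correctness and sample complexity).** Let $\epsilon\le1$. SWE is $\delta$-correct on all instances. For a universal constant $C$,
$$\mathbb E_\nu[\tau]\le C\,\mathcal C_{\epsilon,\delta'}(\nu),\qquad\text{where }\ \delta'=\frac{\delta}{K\log(e/\Delta_{\min})}.$$

The proof is in Appendix D.

**Comparison to the lower bound.** We use the following scaling property:
$$\text{if each }\epsilon n_a\text{ grows by a factor at most }c\ge1,\text{ then }h\text{ grows by a factor at most }2c.\tag{3}$$
Indeed, the new index $\tilde h$ satisfies $\lfloor\tilde h/c\rfloor\le h$, and $h\ge1$. If $\delta\le1/(K\log(e/\Delta_{\min}))$, then $\delta'\ge\delta^2$, so $\mathcal C_{\epsilon,\delta'}\le4\mathcal C_{\epsilon,\delta}$. For such $\delta$ and $\epsilon\le1$, the optimal sample complexity of every instance in Theorem 1, averaged over relabellings, is therefore
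$$\Theta\Big(\sum_{a\ne a^\star}n_a+\frac{Kh}{\epsilon}\Big).$$
For larger $\delta$, the bounds differ by a factor $O(\log(1/\delta')/\log(1/\delta))$.

**Comparison to DP-SE.** DP-SE is $\epsilon$-global DP. With probability at least $1-\delta$, it finds the best arm within $O(H_{\epsilon,\delta'})$ pulls (Sajed and Sheffet, 2019, Section 4).

**Corollary 2 (Price of hiding participation).** Every instance satisfies
$$\mathcal C_{\epsilon,\delta}\le\Big(1+\sqrt{2K/\log(1/\delta)}\Big)H_{\epsilon,\delta}.$$
Conversely, let $\delta=1/100$, let $\epsilon\le1/2$, and let $K$ be large. There is an instance on every relabelling of which DP-SE succeeds within $O(K\log K/\epsilon)$ pulls with probability at least $0.99$. On a random relabelling of it, every $\delta$-correct $\epsilon$-participation DP strategy uses $\Omega(K^{3/2}/\epsilon)$ pulls with probability at least $1/4$.

*Proof.* For the first claim, use
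$$\epsilon H_{\epsilon,\delta}\ge\max\{h^2,(K-1)\log(1/\delta)\}\ge h\sqrt{K\log(1/\delta)/2}.$$
For the second, take Bernoulli arms with $\mu^\star=3/4$, and let $m=\lfloor\sqrt K\rfloor$. Give $m$ arms the gap $\Delta\in[1/(2m),1/2]$ that solves $\Delta\min\{\Delta,\epsilon\}=\epsilon/(2m)$. Give the other suboptimal arms gap $1/2$. Then $h\ge m$ and $H_{\epsilon,\delta'}\le4K\log(1/\delta')/\epsilon=O(K\log K/\epsilon)$. Apply Theorem 1. ∎

## 5 Conclusion and future works

Hiding participation adds $Kh/\epsilon$ to the sample complexity of private BAI, and this term can dominate by a factor of order $\sqrt K$. Our constants are large, and SWE is meant to establish the rate rather than to be used as it stands. We leave open the exact leading constant as $\delta\to0$, the logarithmic gap at large $\delta$, and the complexity under approximate DP.

## References

- Andersson, Chaturvedi, Henzinger, Safavi (2026). Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727.
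- Azize, Jourdan, Al Marjani, Basu (2023). On the complexity of differentially private best-arm identification with fixed confidence. arXiv:2309.02202.
- Casacuberta, Shoemate, Vadhan, Wagaman (2022). Widespread underestimation of sensitivity in differentially private libraries and how to fix it. CCS.
- Chen, Li (2015). On the optimal sample complexity for best arm identification. arXiv:1511.03774.
- Cohen, Lyu, Nelson, Sarlós, Stemmer (2023). Generalized private selection and testing with high confidence. ITCS.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
- Hardt, Talwar (2010). On the geometry of differential privacy. STOC.
- Jourdan, Azize (2025). Optimal best arm identification under differential privacy. arXiv:2510.17348.
- Jourdan, Degenne (2023). Non-asymptotic analysis of a UCB-based Top Two algorithm. NeurIPS.
- Karwa, Vadhan (2018). Finite sample differentially private confidence intervals. ITCS.
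- Luu (2026). The price of joint differential privacy in bandits. arXiv:2612.44592.
- McSherry, Talwar (2007). Mechanism design via differential privacy. FOCS.
- Nissim, Raskhodnikova, Smith (2007). Smooth sensitivity and sampling in private data analysis. STOC.
- Sajed, Sheffet (2019). An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. arXiv:1905.09383.

# Appendix

## A Outline

Appendix B proves the lower bounds. Appendix C proves Theorem 2, and Appendix D proves Theorem 3.

## B Lower bounds on sample complexity

### B.1 Transportation lemma: Proof of Lemma 1

**Step 1: One shift.** Fix $o=(a_1,\dots,a_T,\hat a)$. Suppose $r,r'\in[0,1]^T$ satisfy $r'_t=r_{t+1}$ whenever $t<T$ and $a_{t+1}=a_t$. Define a table by $x_{t,a_t}=r_t$ and $x_{t+1,a_t}=r'_t$ for $t\le T$, with zeros elsewhere. A cell is assigned twice only when $a_{t+1}=a_t$, and then the two values agree. Along $o$, the table $x$ yields $r$ and the table $x^{-1}$ yields $r'$. Hence $\pi(o\mid r)\le e^\epsilon\pi(o\mid r')$.

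**Step 2: Iteration.** Consider a run of arm $a$ at times $t_0+1,\dots,t_0+n$. Draw $\xi_1,\dots,\xi_n\sim\nu_a$ and $\xi_{n+1},\dots,\xi_{n+d}\sim\lambda_a$, independently within and across runs. Set $r^{(j)}_{t_0+i}=\xi_{i+j}$ for $1\le i\le n$ and $0\le j\le d$.

Step 1 applies to each pair $(r^{(j)},r^{(j+1)})$, so $\pi(o\mid r^{(0)})\le e^{\epsilon d}\pi(o\mid r^{(d)})$. The coordinates of $r^{(0)}$ are independent with laws $\nu_{a_t}$. Those of $r^{(d)}$ are independent with laws $\lambda_{a_t}$, because every run has $n\le d$ or $\nu_a=\lambda_a$. Take expectations and use (1). ∎

### B.2 Long runs: Proof of Corollary 1

Take a Bernoulli instance $\lambda$ with a different best arm. By Lemma 1, outputs that recommend $a^\star(\nu)$ and have no run longer than $d$ have $\mathbb P_\nu$-probability at most $e^{\epsilon d}\delta\le1/4$. So a longer run occurs with probability at least $1-\delta-1/4\ge1/2$.

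For item 1, the expected number of times $t$ with $t+d\le\tau$ and $a_t=\dots=a_{t+d}$ is at most $p^d\,\mathbb E_\nu[\tau]$. It is also at least $1/2$.

For item 2, we use the tracking guarantee of AdaP-TT (Jourdan and Degenne, 2023, Lemma 2.2). For each arm, its number of pulls as leader, minus half its number of rounds as leader, stays in $[-1/2,1]$. So one arm is pulled at most three times in a row under a fixed leader.

During a run of arm $a$, the leader can change only when the count of $a$ reaches a power of two. The counts of $a$ before the pulls of a run are therefore consecutive nonnegative integers, with at most three in each interval $[2^i,2^{i+1})$. There are at most seven such integers. Hence $d\le6$, which means $\epsilon>\frac17\log(1/(4\delta))$. ∎

### B.3 Hard arms and shortlists

Throughout, $\pi$, $\nu$ and $\sigma$ are as in Theorem 1.

**Lemma 2.** For every $a\ne a^\star$, $\mathbb P_\nu(N_a>n_a/16)\ge3/4$.

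*Proof.* Let $d=\lfloor n_a/16\rfloor$ and $E=\{\tau<\infty,\hat a=a^\star,N_a\le d\}$. Obtain $\lambda$ from $\nu$ by raising the mean of $a$ to $\mu^\star$.

The event $E$ depends on the rewards of arm $a$ only through the first $d$ of them, so its probability is continuous in that arm's mean. This probability is at most $\delta$ when the mean exceeds $\mu^\star$. Hence $\mathbb P_\lambda(E)\le\delta$.

*Case $\epsilon\le\Delta_a$.* The law $\lambda_a$ is a mixture of $\nu_a$ and a point mass at 1, where the point mass has weight $q=\Delta_a/(1-\mu_a)\le4\Delta_a$. By Remark 1, changing the law of one coordinate in (1) from $\nu_a$ to $\lambda_a$ multiplies the expectation by at least $1-q+qe^{-2\epsilon}\ge e^{-2\epsilon q}$. Therefore $\mathbb P_\nu(E)\le e^{8\epsilon\Delta_ad}\delta\le\delta^{1/2}$.

*Case $\epsilon>\Delta_a$.* We have $\chi^2(\nu_a\|\lambda_a)=\Delta_a^2/(\mu^\star(1-\mu^\star))\le16\Delta_a^2/3$. Cauchy–Schwarz gives
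$$\mathbb P_\nu(E)^2\le\mathbb P_\lambda(E)\,(1+16\Delta_a^2/3)^d\le\delta^{2/3}.$$

In both cases, $\mathbb P_\nu(N_a\le d)\le\delta^{1/3}+\delta<1/4$. ∎

**Lemma 3 (Shortlists are unlikely).** Fix an integer $d\ge0$ and a set $B\subseteq[K]$ of size $m\le K/4$. Run $\pi$ on $\nu\circ\sigma$ and let $S=\{a:N_a>d\}$. Then
$$\mathbb P\big(\tau<\infty,\ |S|\le K/16,\ |\sigma(S)\cap B|\ge m/2\big)\le e^{\epsilon d-m/5}.$$

*Proof.* We compare with a random instance in which each label of $B$ occurs twice. Draw a uniform injection $\iota:B\to[K]\setminus B$, independently of $\sigma$. Let $\varphi$ send $\iota(b)$ to $b$ for $b\in B$ and fix all other labels. Set $\sigma'=\varphi\circ\sigma$, and write $\mathbb P'$ for the experiment on $\nu\circ\sigma'$.

Fix an output $o$ whose set $S$ has size $s\le K/16$. Fix an injection $\psi:S\to[K]$ taking $j\ge m/2$ values in $B$. The set $\iota(B)$ avoids $\psi(S)$ with probability at least
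$$\Big(1-\frac{s}{K-2m}\Big)^m\ge(7/8)^m.$$
When it does, exactly $2^j$ injections $\psi':S\to[K]$ satisfy $\varphi\circ\psi'=\psi$. Since $\sigma|_S$ is a uniform injection,
$$\mathbb P'(\sigma'|_S=\psi)\ge(7\sqrt2/8)^m\,\mathbb P(\sigma|_S=\psi)\ge e^{m/5}\,\mathbb P(\sigma|_S=\psi).$$

Arms outside $S$ have no run longer than $d$ in $o$. So Lemma 1 gives $\mathbb P_{\nu\circ u}(o)\le e^{\epsilon d}\mathbb P_{\nu\circ v}(o)$ for any two maps $u,v:[K]\to[K]$ extending $\psi$. Averaging over $u$ and $v$ yields
$$\mathbb P(o,\ \sigma|_S=\psi)\le e^{\epsilon d-m/5}\,\mathbb P'(o,\ \sigma'|_S=\psi).$$
Sum over the pairs $(o,\psi)$. The events on the right are disjoint, which proves the claim. ∎

### B.4 Sample complexity: Proof of Theorem 1

Lemma 2 gives $\mathbb E[\tau]\ge\frac3{64}H_{\epsilon,\delta}$.

**Case $h\ge43$.** Then $K\ge44$, and $m=\min\{h,\lfloor K/4\rfloor\}$ satisfies $m\ge11$ and $m\ge h/5$. Let $B$ consist of $m$ suboptimal labels with $n_b\ge m/\epsilon$, and take $d=\lfloor m/(16\epsilon)\rfloor$.

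By Lemma 2, applied to each relabelling, each $b\in B$ lies in $\sigma(S)$ with probability at least $3/4$. Markov's inequality for the number of missed labels gives $\mathbb P(|\sigma(S)\cap B|\ge m/2)\ge1/2$. The bound in Lemma 3 is at most $e^{m/16-m/5}<1/4$. So with probability at least $1/4$, either $\tau=\infty$ or $|S|>K/16$. In both cases,
$$\tau\ge\frac{K(d+1)}{16}\ge\frac{Km}{256\epsilon}\ge\frac{Kh}{1280\epsilon}.$$

**Case $h\le42$.** Since $\Delta_a\le1/2$, we have $H_{\epsilon,\delta}\ge2(K-1)\log(100)/\epsilon\ge4K/\epsilon$. Hence $Kh/\epsilon\le11H_{\epsilon,\delta}$.

In either case $Kh/\epsilon\le5120\,\mathbb E[\tau]$. Adding $H_{\epsilon,\delta}\le22\,\mathbb E[\tau]$ completes the proof. ∎

## C Privacy analysis

The *outcome* of a phase is its level $z_k$, together with the removed set or the decision to pass. Fix a finite sequence of outcomes. It determines the active sets, the budgets $\eta_k$, the interleaving, and the position of every block. We compare its probability on $x$ and on $x^{-j}$, using primes for the latter table.

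Consider one copy of Eliminate. Let $\theta_k=1$ if its phase $k$ contains time $j$, and $\theta_k=0$ otherwise. Then $\sum_k\theta_k\le1$.

### C.1 Stability of the weights

**Lemma 4.** For each loss $g^z$ or $f^{z,D}$ of phase $k$, and each $\kappa>0$,
$$|\log\Phi'_\kappa-\log\Phi_\kappa|\le\kappa+\alpha_k\theta_k.$$

*Proof.* There are three kinds of block.

- A block that ends before time $j$ is unchanged.
- A block that starts after time $j$ is shifted: $s'_a(u)=s_a(u+1)$ for $-\ell\le u<\ell$.
- In a block containing time $j$, each window exchanges at most one user for another. So $|s'_a(u)-s_a(u)|\le1$.

For $1\le R\le\ell$, blocks of the first two kinds satisfy
$$s'^+_a(R-1)\le s_a^+(R),\qquad s'^-_a(R-1)\ge s_a^-(R).$$
A block of the third kind satisfies these inequalities up to an additive 1, and phase $k$ has $\theta_k$ such blocks. All of this also holds with the two tables exchanged.

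Hence each loss $g$ satisfies $g'_{R-1}\le g_R+\alpha\theta_k$ for $1\le R\le\ell$. This remains true for $R\le0$, where the left side is zero. Therefore
$$\Phi'_\kappa\ge(1-e^{-\kappa})\sum_{R\le\ell}e^{-\kappa(\ell-R+1)}e^{-g'_{R-1}}\ge e^{-\kappa-\alpha\theta_k}\Phi_\kappa.$$
Exchanging the tables gives the other inequality. ∎

### C.2 Privacy of SWE: Proof of Theorem 2

Given the outcomes, all weights and all $Y_k$ are deterministic functions of the table. The probability of the outcome sequence is thus a product of the probabilities in steps 2 and 4. We bound the change in the logarithm of the factors belonging to one copy, using Lemma 4 and $\alpha_k\le\eta$.

**Levels.** Each factor is a weight divided by a sum of weights. Their total contribution is at most
$$2\sum_{k\ge4}(\eta2^{-k/2}+\eta\theta_k)\le4\eta.$$

**Eliminations up to $k_0$.** As long as phases pass, $Y_{k+1}=Y_k+Z_k$, with $Y_4=1$. The product telescopes to
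$$\frac{1}{Y_{k_0}}\cdot\frac{W_{k_0}(D)}{Y_{k_0}+Z_{k_0}}.$$
If all executed phases pass, the product is $1/(1+\sum_kZ_k)$. Each numerator and denominator changes by a factor of at most $e^{2\eta}$. The contribution is at most $6\eta$.

**Later eliminations.** Each factor is $W_k(D)/(1+Z_k)$ or $1/(1+Z_k)$. The contribution is at most
$$2\sum_{k>k_0}(\eta2^{-(k-k_0)/2}+\eta\theta_k)\le7\eta.$$

The total is at most $17\eta$, which is below the copy's budget $20\eta$. The budgets of all copies sum to $\epsilon$. Finally, the output of SWE is a function of the outcome sequence. ∎

## D Analysis of SWE: Proof of Theorem 3

We first analyse Eliminate$(\epsilon,\delta)$. Define
$$m_k=|\{a\in[K]:\Delta_a\le\gamma_k\}|,\qquad\rho=\min\{k\ge4:m_k\le\eta\ell_k\}.$$

### D.1 Good phases

Call phase $k$ *good* if:

- **(G1)** $|s_a(u)-\ell\mu_a|\le w$ for all active arms $a$ and all $|u|\le\ell$;
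- **(G2)** $|z_k-\ell\mu^\star|\le4w$;
- **(G3)** the best arm is not removed;
- **(G4)** the phase passes if $k<\rho$, and does not pass if $k\ge\rho+10$.

**Lemma 5.** Given any history that reaches phase $k$ through good phases only, phase $k$ is good with probability at least $1-\delta/k^2$.

*Proof.* **(G1).** By Hoeffding's maximal inequality, some centred partial sum of a given block exceeds $w/2$ in absolute value with probability at most $2e^{-w^2/(6\ell)}\le2e^{-L}$. A window sum is a difference of two partial sums. So (G1) fails with probability at most $2Ke^{-L}$. From now on, fix rewards satisfying (G1).

**(G2).** The best arm is active, so both $\max_as_a^+(R)$ and $\max_as_a^-(R)$ are within $w$ of $\ell\mu^\star$. Since $\alpha w=L$,
$$\big|g_R^z-\alpha|z-\ell\mu^\star|\big|\le L\qquad(0\le R\le\ell).$$
Some grid point is within $w$ of $\ell\mu^\star$, and its weight is at least $e^{-2L}$. The grid has spacing $w$ and at most $2^k+1$ points. The points farther than $4w$ from $\ell\mu^\star$ therefore have total weight at most
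$$(2^k+1)e^{-2^{k/2}L}+\frac{2e^{-3L}}{1-e^{-L}}\le4e^{-3L}.$$
The first term accounts for negative radii, and the inequality uses $k\ge4$ and $L\ge5$. So (G2) fails with probability at most $4e^{-L}$. From now on, fix a level satisfying (G2).

Let $\phi_a(R)$ be the contribution of arm $a$ to the loss $f_R$. For $R\ge0$, (G1) and (G2) give
$$2w-\ell\Delta_a\le s_a^+(R)-z_k+7w\le12w-\ell\Delta_a.$$
Consequently,
$$\Delta_a\le\gamma_k\ \Rightarrow\ \phi_a(R)\ge L\text{ for all }R\ge0,\qquad\quad\Delta_a\ge12\gamma_k\ \Rightarrow\ \phi_a\equiv0.\tag{4}$$
Put $b=\eta_k\ell_k$. Since $\eta_k\ge\eta2^{-(k-4)/2}$, we have $b\ge16L$. Summing over subsets gives
$$Z_k=e^{b/2}\,\mathbb E_R\prod_{a\in A}\Big(\frac18+\frac78e^{-\phi_a(R)}\Big),\qquad\mathbb P(R<0)\le e^{-b}.\tag{5}$$

**(G3).** Expand each $W_k(D)$ as a sum over $R$. The terms with $R<0$ total at most $e^{-b/2}$ over all $D$. For $R\ge0$ and $a^\star\in D$, (4) shows that the term of $D$ is at most $7e^{-L}$ times that of $D\setminus\{a^\star\}$. Since $Y_k\ge1$, the best arm is removed with probability at most $e^{-b/2}+7e^{-L}\le8e^{-L}$.

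**(G4) for $k<\rho$.** All earlier phases passed. So all arms are active, and $b=\eta\ell_k<m_k$. By (4) and (5), the probability of not passing is at most
$$Z_k\le e^{b/2}\big(e^{-b}+(1/8+e^{-L})^{m_k}\big)\le2e^{-b/2}\le e^{-L}.$$

**(G4) for $k\ge\rho+10$.** By (2), $12\gamma_k\le\gamma_\rho$. So at most $m_\rho$ arms have $\phi_a\not\equiv0$, and $Z_k\ge e^{b/2}8^{-m_\rho}$.

All phases before $\rho$ passed, so $\eta_k\ge\eta2^{-(k-\rho)/2}$. This gives $b\ge2^{(k-\rho)/2}\eta\ell_\rho\ge32m_\rho$.

Moreover, $Y_k\le ke^{b/4}$. Indeed, either $Y_k=1$, or $\eta_k=\eta$ and each earlier $Z_i$ is at most $e^{\eta\ell_i/2}\le e^{b/4}$. Since $k\le e^L$, the probability of passing is at most
$$\frac{Y_k}{Z_k}\le\exp\Big(L-\frac b4+\frac{b\log8}{32}\Big)\le e^{-L}.$$

The failure probabilities sum to at most $(2K+13)e^{-L}\le\delta/k^2$. ∎

Let $\mathcal G$ be the event that all executed phases are good. Lemma 5 gives $\mathbb P(\mathcal G)\ge1-\delta$.

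### D.2 Sample complexity on the good event

**Lemma 6.** $\mathbb E[\tau\mathbf 1_{\mathcal G}]\le C_0\,\mathcal C_{\epsilon,\delta'}(\nu)$ for a universal constant $C_0$.

*Proof.* **Step 1: Survival of a suboptimal arm.** For $a\ne a^\star$, let
$$k_a=\min\{k\ge4:\gamma_k<\Delta_a\},\qquad t_a=\max\{k_a,\rho\}+10.$$
Consider a phase $k\ge t_a$ in which $a$ is active and all earlier phases were good. Under (G1) and (G2), (4) gives $\phi_a\equiv0$. Hence $W_k(D\cup\{a\})=7W_k(D)$ whenever $a\notin D$.

By (G4), this phase does not pass if it is good. So it is good and retains $a$ with conditional probability at most $1/8$. It follows that $\mathbb P(\mathcal G,\ a\text{ is pulled in phase }t_a+i)\le8^{-i}$. By (2),
$$\mathbb E[N_a\mathbf 1_{\mathcal G}]\le3\sum_{k<t_a}\ell_k+3\sum_{i\ge0}8^{-i}4^i\ell_{t_a}\le9\ell_{t_a}\le9\cdot4^{10}\max\{\ell_{k_a},\ell_\rho\}.\tag{6}$$

**Step 2: Bounding $\ell_{k_a}$.** Let $n'_a$ and $h'$ be the quantities of Definition 2 at risk $\delta'$. Suppose $\Delta_a\le\gamma_k$. Then
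$$2^k\le\frac{\epsilon}{\Delta_a\min\{\Delta_a,\epsilon\}}\le\Delta_a^{-2}.$$
So $k\le3\log(e/\Delta_{\min})$ and $L_k\le3\log(1/\delta')$. Since $\ell_k\le40\cdot2^kL_k/\epsilon$, we obtain
$$\Delta_a\le\gamma_k\ \Rightarrow\ \ell_k\le120\,n'_a.\tag{7}$$
Also, $\ell_4\le1920\log(1/\delta')/\epsilon\le1920\,n'_a$. If $k_a>4$, apply (7) at $k_a-1$. In either case, $\ell_{k_a}\le1920\,n'_a$.

**Step 3: Bounding $\ell_\rho$.** If $\rho=4$, then $\ell_\rho\le\ell_{k_a}$. Otherwise, put $q=\epsilon\ell_{\rho-1}/120\ge1$. By the definition of $\rho$, we have $m_{\rho-1}>6q$. So at least $6q-1\ge q$ suboptimal arms have $\Delta_a\le\gamma_{\rho-1}$. Each of them has $\epsilon n'_a\ge q$ by (7). Hence $h'\ge\lfloor q\rfloor\ge q/2$, and
$$\ell_\rho\le4\ell_{\rho-1}\le960\,h'/\epsilon.$$

Every executed phase has at least two active arms, so $\tau\le2\sum_{a\ne a^\star}N_a$. Summing (6) proves the lemma. ∎

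In particular, on $\mathcal G$ the algorithm stops almost surely. By (G3), it then recommends $a^\star$.

### D.3 Expected sample complexity of SWE

On a stochastic instance, we may generate an independent complete execution of each copy and reveal its phases as they are scheduled. Let $\tau_i$ and $\mathcal G_i$ be the number of pulls and the good event of copy $i$. All the $\mathcal G_i$ hold with probability at least $1-\sum_i2^{-i}\delta=1-\delta$.

Until SWE stops, the scheduling key of copy $i$ is at most $2^i\tau_i$. Every executed phase of a copy $j$ therefore has $2^jc_j\le2^i\tau_i$. So copy $j$ makes at most $2^{i-j}\tau_i$ pulls, and summing over $j$ gives
$$\tau\le2^i\tau_i\quad\text{for every }i.$$
Thus SWE stops and is correct almost surely on $\bigcap_i\mathcal G_i$. This proves $\delta$-correctness.

Replacing $(\epsilon,\delta')$ by $(2^{-i}\epsilon,2^{-i}\delta')$ multiplies each $\epsilon n'_a$ by at most $1+i$. By (3),
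$$\mathcal C_{2^{-i}\epsilon,\,2^{-i}\delta'}\le2^{i+1}(1+i)\,\mathcal C_{\epsilon,\delta'}.$$
Almost surely some $\mathcal G_i$ holds. Split according to the first such $i$, and use independence and Lemma 6:
$$\mathbb E_\nu[\tau]\le\sum_{i\ge1}2^i\,\mathbb E[\tau_i\mathbf 1_{\mathcal G_i}]\prod_{j<i}\mathbb P(\mathcal G_j^c)\le C_0\,\mathcal C_{\epsilon,\delta'}(\nu)\sum_{i\ge1}(1+i)\,2^{2i+1-i(i-1)/2}.$$
The series converges to a universal constant, which proves Theorem 3. ∎
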